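# On Optimal Diagonal Scaling for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal scaling is used in saddle point problems to remove ill-conditioning. We show that for quadratic problems, including bilinear games, the best diagonal scaling can be learned at nearly the cost of using it. Let $\kappa_\star$ be the smallest condition number of the Hessian over all diagonal preconditioners with entries in $[e,\Gamma]$. A Hutchinson-type rule finds a preconditioner within a factor $1+\tau$ of this optimum. It uses $\kappa_\star\cdot\mathrm{poly}(1/\tau,\log(d\kappa_\star\Gamma/e))$ gradients in dimension $d$. The problem is then solved with $\tilde O(\kappa_\star)$ gradients, which is optimal up to logarithms. In matrix terms, a near-optimal two-sided diagonal scaling of any invertible matrix $B$ can be computed in time $\tilde O(\kappa_\star\,\mathrm{nnz}(B))$. The proof uses a convex spectral potential whose gradient can be estimated without inverting an ill-conditioned matrix.

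## 1 Introduction

We study the saddle point problem (SPP)
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y).\tag{1}$$
Practical methods for (1) give each coordinate its own step size. Beznosikov et al. [4] analyzed the Extra Gradient method [14] with the Adam, RMSProp, AdaHessian and OASIS scalings. All four produce diagonal preconditioners $eI\preceq D_t\preceq\Gamma I$. For $L$-smooth, $\mu$-strongly convex–strongly concave problems, the best of their bounds has the leading term $\frac{\Gamma}{e}\frac L\mu\log\frac1\varepsilon$.

This is $\Gamma/e$ times the bound without scaling, so it leaves open whether scaling helps. Ideally, a scaled method would be as fast as if it had been given the best preconditioner in advance. We construct such a method for every quadratic problem with a unique stationary point.

### 1.1 Our contribution and related works

**The optimal scaling at nearly optimal cost.** Our main result, Theorem 2, finds a preconditioner with condition number at most $(1+\tau)\kappa_\star$. For fixed $\tau$ it uses $\tilde O(\kappa_\star)$ Hessian-vector products, and it does not need to know $\kappa_\star$. The dimension and the ratio $\Gamma/e$ enter only through logarithms.

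**Consequences.** Quadratic SPPs are solved with $\tilde O(\kappa_\star)$ gradients (Corollary 1). The same bound holds for two-sided scaling of nonsymmetric matrices and for the corresponding linear systems (Corollary 2). Corollary 3 treats non-quadratic problems whose best scaling changes from point to point.

**The new idea.** The gradient of the condition number involves the smallest singular vectors. These are expensive to compute until a good scaling is known. We use a potential that grows only logarithmically as a singular value tends to zero. Its gradient depends on a regularized inverse, which is cheap even when the current scaling is poor. The potential is still convex, and it decreases geometrically under our update.

| Method | Problem or matrix | Near-optimal scaling? | Cost, up to logarithms |
|---|---|---|---|
| Scaled Extra Gradient [4] | strongly convex–concave | not guaranteed | $\Gamma L/(e\mu)$ gradients |
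| Equilibration [10, 16, 18] | general | no (Proposition 1) | — |
| Convex programming [6, 17] | general | yes | polynomial in $d$, explicit matrix |
| Jambulapati et al. [13] | positive definite | yes | $\kappa_\star^{3/2}$ products |
| **This paper** | **any invertible** | **yes** | $\kappa_\star$ **products** |

**Closest results.** Optimal two-sided scaling goes back to Bauer [3]. In the spectral norm it can be computed by convex programming [6, 17], at a cost exceeding that of solving the system directly.

The nearly linear time algorithms of [13] cover positive definite matrices and one-sided scalings. In the positive definite case, the diagonal of the matrix already gives condition number at most $\kappa_\star^2$ [13]. One can also follow a regularization path, because adding $\lambda I$ does not increase the optimal condition number. Both facts fail for SPPs (Proposition 1). The results on learned step sizes in [15, 21] concern minimization. To our knowledge, no bound of the form $\mathrm{poly}(\kappa_\star,\log d,\log(\Gamma/e))$ on the number of products was known for indefinite or nonsymmetric matrices.

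**Borrowed tools.** Convexity of scaled norms in the logarithms of the scales is due to [19]. It was applied to condition numbers in [6, 11], and the first-order method of [11] minimizes the Frobenius condition number using the inverse matrix. The $\ell_\infty$ geometry on logarithmic scales comes from matrix scaling [1, 7]. Squared random probes appear in [8, 10]. Our update is a Frank–Wolfe step [12], and the restart argument follows [2].

## 2 Problem Setup and Assumptions

Write $z=(x,y)\in\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|z\|_D^2=\langle z,Dz\rangle$. We put $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. Scalar functions act on symmetric matrices through their eigenvalues, and $\operatorname{diag}M$ is the vector of diagonal entries of $M$.

As in [4], $e$ and $\Gamma$ are positive thresholds; the exponential is always written $\exp$. Let
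$$\mathcal D=\{D\text{ diagonal}: eI\preceq D\preceq\Gamma I\},\qquad R=\ln(\Gamma/e)\ge1 .$$

**Assumption 1 (Quadratic problem).** $f(z)=\frac12\langle z,Hz\rangle-\langle c,z\rangle$, where $H$ is symmetric and invertible.

The stationary point is $z^*=H^{-1}c$. We access $f$ through exact gradients and work in exact arithmetic. Once $\nabla f(0)$ is known, a product $Hv=\nabla f(v)-\nabla f(0)$ costs one gradient. The benchmark is
$$\kappa_\star=\kappa_\star(H)=\min_{D\in\mathcal D}\operatorname{cond}\big(D^{-1/2}HD^{-1/2}\big).$$
It satisfies $\kappa_\star\le\operatorname{cond}(H)\le\kappa_\star\Gamma/e$. In the strongly convex–strongly concave case, $\kappa_\star\le L/\mu$. The notation $\tilde O$ hides fixed powers of the logarithms of $d$, $\Gamma/e$, the displayed quantities, and the inverse accuracy and failure probability.

Section 3 also uses the following assumption, which Section 4 removes.

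**Assumption 2 (Known target).** A number $\kappa\ge1$ is given. For some unknown $D_\star\in\mathcal D$, all singular values of $D_\star^{-1/2}HD_\star^{-1/2}$ lie in $[1/\kappa,1]$.

## 3 Learning the Scaling

Fix an accuracy $\tau\in(0,1]$ and a failure probability $\delta\in(0,\frac12]$. Let $p$ be the smallest even integer with $p\ge\frac{40}\tau\ln\frac{2dR}\delta$, and set
$$n=\lceil pR\rceil,\quad \beta=1-\frac1{16n^2},\quad b=600n^2,\quad T=64pn^2,\quad k=\lceil\kappa\log_2(64pn)\rceil .$$

We use two functions of a squared singular value $a$:
$$g_+(a)=a^p,\qquad g_-(a)=\Big(\frac2{1+\kappa^2a}\Big)^p .$$
The first detects singular values above $1$, and the second detects those below $1/\kappa$. For $\theta\in\mathbb R^d$, let $D_{ii}=\exp(\theta_i)$ and $M=M(\theta)=D^{-1/2}HD^{-1/2}$. Our potential is
$$\Phi(\theta)=\operatorname{tr}\phi(M^2),\qquad \phi(a)=a^p+p\int_a^\infty g_-(u)\frac{du}u .$$

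**Lemma 1.** *Under Assumption 1:*

1. *$\operatorname{tr}(g_++g_-)(M^2)\le\Phi(\theta)$. If all singular values of $M$ lie in $[1/\kappa,1]$, then $\Phi(\theta)\le3d$.*
2. *$\Phi$ is convex, and $\nabla\Phi(\theta)=-2p\operatorname{diag}\big(g_+(M^2)-g_-(M^2)\big)$.*
3. *If $p\|s\|_\infty\le\frac14$, then $\Phi(\theta+s)\le\Phi(\theta)+\langle\nabla\Phi(\theta),s\rangle+4p^2\|s\|_\infty^2\Phi(\theta)$.*

Although $\phi$ is unbounded near zero, $g_-$ is regular there and has a low-degree polynomial approximation. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
$$r(a)=\frac1{1+\kappa^2a}\left(1-\frac{\mathsf T_k(1-a/2)}{\mathsf T_k(1+1/(2\kappa^2))}\right),\qquad q=(2r)^{p/2}.$$

**Lemma 2.** *The function $q$ is a polynomial of degree $p(k-1)/2$, and $|q(a)^2-g_-(a)|\le g_-(a)/(16n)$ for $a\in[0,4]$.*

The algorithm passes Gaussian probes through $M^p$ and $q(M^2)$. If coordinate $i$ responds more strongly to the first, its scale is raised. Otherwise it is lowered.

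> **Algorithm 1: Spectral Scaling**
>
> **Input:** products with $H$; parameters $e,\Gamma,\kappa,\tau,\delta$. Write $M_t=D_t^{-1/2}HD_t^{-1/2}$.
>
> 1. Set $D_0=\Gamma I$.
> 2. For $t=0,\dots,T-1$:
>    - Draw independent $\xi_1,\dots,\xi_b\sim\mathcal N(0,I)$.
>    - Compute $P_i=\frac1b\sum_l(M_t^p\xi_l)_i^2$ and $Q_i=\frac1b\sum_l(q(M_t^2)\xi_l)_i^2$ for all $i$.
>    - Let $V_t$ be diagonal, with $(V_t)_{ii}=\Gamma$ if $P_i>Q_i$ and $(V_t)_{ii}=e$ otherwise.
>    - Set $D_{t+1}=D_t^{\beta}V_t^{1-\beta}$.
> 3. Draw a fresh $\xi\sim\mathcal N(0,I)$ and compute $Z=\|M_T^p\xi\|^2+\|q(M_T^2)\xi\|^2$.
> 4. Return $D_T$ if $Z\le36d/\delta$. Otherwise report failure.

RMSProp takes a moving average of $D_t^2$, and OASIS takes one of $D_t$. Algorithm 1 takes one of $\ln D_t$, so its iterates stay in $\mathcal D$. Let $\Phi_t$ be the potential at $D_t$, and let $\mathbb E_t$ be the expectation conditional on $D_0,\dots,D_t$.

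**Lemma 3.** *Under Assumptions 1 and 2, if $\|M_t\|\le2$, then*
$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac{1-\beta}2\Big)\Phi_t+3d(1-\beta).$$

**Theorem 1.** *Algorithm 1 uses $O(\kappa\,p^6R^4\log(pR))$ products with $H$, and $O(d)$ further operations per product. Moreover:*

- *Under Assumption 1, the probability that it returns $D_T$ while $M_T$ has a singular value outside $\big[\frac1{(1+\tau)\kappa},\,1+\tau\big]$ is at most $\delta$.*
- *Under Assumptions 1 and 2, it reports failure with probability at most $\delta$.*

## 4 Making the Method Adaptive

The first guarantee of Theorem 1 holds even when the guess $\kappa$ is wrong. We can therefore search over $\kappa$ and over the normalization of $H$.

> **Algorithm 2: Optimal Scaling**
>
> **Input:** products with $H$; parameters $e,\Gamma,\tau,\delta$.
>
> 1. Put $\rho=1+\tau/6$. Draw $\xi\sim\mathcal N(0,I)$ and set $\ell_0=\|H\xi\|$.
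> 2. Let $\mathcal L$ be the geometric sequence with ratio $\rho$ that starts at $\delta\ell_0/(4d\Gamma)$ and ends at its first term above $4\ell_0/(\delta e)$.
> 3. For $j=0,1,\dots$ and each $\ell\in\mathcal L$, run Algorithm 1 on $H/\ell$ with target $\kappa=\rho^j$, accuracy $\tau/6$ and failure probability $\delta_j=\delta/(4|\mathcal L|(j+2)^2)$.
> 4. Stop at the first run that returns a matrix $D$, and output $(D,\ell,\kappa)$.

**Theorem 2 (Main result).** *Let Assumption 1 hold, let $\tau\in(0,1]$ and $\delta\in(0,\frac12]$, and put $\Lambda=\ln\frac{d\kappa_\star\Gamma}{e\tau\delta}$. With probability at least $1-\delta$, Algorithm 2 stops after*
$$O\big(\kappa_\star\,\tau^{-8}\Lambda^{12}\big)$$
*products with $H$ and returns $D\in\mathcal D$ such that*
$$\operatorname{cond}\big(D^{-1/2}HD^{-1/2}\big)\le(1+\tau)\,\kappa_\star .$$
*On the same event, $\kappa\le2\kappa_\star$ and the singular values of this matrix lie in $[\ell/(2\kappa),2\ell]$.*

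Let $F=(\nabla_xf,-\nabla_yf)$. With the learned preconditioner and $\gamma=1/(2\ell)$, the scaled Extra Gradient step is
$$z_{t+1/2}=z_t-\gamma D^{-1}F(z_t),\qquad z_{t+1}=z_t-\gamma D^{-1}F(z_{t+1/2}).\tag{2}$$

**Corollary 1 (Quadratic SPPs).** *Under Assumption 1, with probability at least $1-\delta$, a point with $\|z-z^*\|\le\varepsilon\|z_0-z^*\|$ is found using*
$$O\Big(\kappa_\star\log\frac1\varepsilon+\kappa_\star\log^{12}\frac{d\kappa_\star\Gamma}{e\delta}\Big)$$
*gradients. The method runs Algorithm 2 with $\tau=1$ and continues as follows.*

- *In the convex–concave case it runs (2), restarting every $\lceil16\kappa\rceil$ steps from the average of the points $z_{t+1/2}$.*
- *In the non-convex–non-concave case it runs the Chebyshev iteration on the scaled normal equations.*

**Corollary 2 (Two-sided scaling).** *Let $B$ be an invertible real matrix and $\chi\ge2$. Let $\kappa_\star$ be the minimum of $\operatorname{cond}(D_1BD_2)$ over diagonal $D_1,D_2$ with entries in $[1,\chi]$. With probability at least $1-\delta$, a pair within a factor $1+\tau$ of this minimum is found in time $\tilde O(\tau^{-8}\kappa_\star\,\mathrm{nnz}(B))$. With the same probability, a system with matrix $B$ is solved to relative error $\varepsilon$ in time $\tilde O(\kappa_\star\,\mathrm{nnz}(B))$. Only products with $B$ and $B^\top$ are used.*

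For non-quadratic problems we use an affine-invariant Lipschitz condition from the theory of Newton's method [9].

**Corollary 3 (Varying Hessians).** *Let $f\in C^2$ have invertible Hessians with $\kappa_\star(\nabla^2f(z))\le\bar\kappa$ for all $z$. Suppose that for some unknown $\bar D\in\mathcal D$, the norm $|\cdot|=\|\cdot\|_{\bar D^{-1}}$ satisfies*
$$|(\nabla^2f(z+h)-\nabla^2f(z))h|\le\omega\,|\nabla^2f(z)h|^2\quad\text{for all }z,h.$$
*Let $\Delta\ge\omega|\nabla f(z_0)|$ be given. With probability at least $1-\delta$, a point with $\|\nabla f(z)\|\le\varepsilon\|\nabla f(z_0)\|$ is found using $\tilde O((1+\Delta)\bar\kappa)$ gradients and Hessian-vector products.*

**Discussion.**

- The linear dependence on $\kappa_\star$ is optimal. Randomized algorithms need $\Omega(\kappa\log(1/\varepsilon))$ products to solve symmetric systems with spectrum in $[-\kappa,-1]\cup[1,\kappa]$ [20]. Such systems have $\kappa_\star\le\kappa$ and can be written as bilinear games.
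- The scaling momentum $\beta$ does not depend on $\varepsilon$. In the convex–concave results of [4], it tends to $1$ as the number of iterations grows.
- The oracle here is exact, so the stochastic setting of [4] is not covered. Singular Hessians, including purely bilinear games with rectangular matrices, remain open.
- The logarithmic factors are large and have not been optimized. We make no claim about practical performance.

## 5 Examples

The following two examples show why the methods for positive definite matrices do not carry over.

**Proposition 1.**

1. *For arbitrarily large $d$, there is a bilinear game with $\kappa_\star\le3$ at $\Gamma/e=\sqrt d/2$, and with $\operatorname{cond}(H)\ge\sqrt d/10$. The diagonal of $H$ is zero, and all rows and columns of $H$ contain the same absolute values.*
2. *For every $\lambda\in(0,\frac12]$, there is a bilinear game with $\kappa_\star=1$ at $\Gamma/e=\lambda^{-2}$ and the following property. After $\frac\lambda2(\|x\|^2-\|y\|^2)$ is added, every diagonal preconditioner gives condition number at least $1/(8\lambda)$.*

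In the first example, the Hessian diagonal used by OASIS and AdaHessian carries no information. Equilibration of row and column norms only multiplies $H$ by a scalar. In the second example, the regularization path to a perfectly scalable problem passes through problems that cannot be scaled well.

## References

[1] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.

[2] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program., 2023.

[3] F. L. Bauer. Optimally scaled matrices. Numer. Math., 1963.

[4] A. Beznosikov, A. Alanov, D. Kovalev, M. Takáč, A. Gasnikov. On scaled methods for saddle point problems. arXiv:2206.08303.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] R. Braatz, M. Morari. Minimizing the Euclidean condition number. SIAM J. Control Optim., 1994.

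[7] M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.

[8] Y. Dauphin, H. de Vries, Y. Bengio. Equilibrated adaptive learning rates for non-convex optimization. NeurIPS, 2015.

[9] P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

[10] S. Diamond, S. Boyd. Stochastic matrix-free equilibration. J. Optim. Theory Appl., 2017.

[11] M. L. Doğan, A. Ergür, E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. Preprint, 2025.

[12] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.

[14] G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody, 1976.

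[15] F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.

[16] T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.

[17] Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

[18] D. Ruiz. A scaling algorithm to equilibrate both rows and columns norms in matrices. Technical report, Rutherford Appleton Laboratory, 2001.

[19] R. Sezginer, M. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. IEEE Trans. Automat. Control, 1990.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[21] W. Zhang, W. Gao, M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732.

## A Technical Lemmas

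Write $h[a,a']=\frac{h(a)-h(a')}{a-a'}$, with $h[a,a]=h'(a)$. We use the Daleckii–Krein formula [5, Theorem V.3.3]. Let $h$ be $C^1$, and let $M(t)$ be a differentiable curve of symmetric matrices. In an orthonormal eigenbasis of $M(0)$, with eigenvalues $\lambda_j$,
$$\Big(\tfrac d{dt}h(M(t))\big|_{t=0}\Big)_{jl}=h[\lambda_j,\lambda_l]\,\dot M(0)_{jl}.\tag{3}$$

**Lemma 4.** *Let $h>0$ be $C^1$ on $(0,\infty)$, with $|ah'(a)|\le ph(a)$ and $p\ge1$. Then*
$$(a+a')\,|h[a,a']|\le p\,(h(a)+h(a')).$$

**Proof.** For $a=a'$ this is the hypothesis. Otherwise put $u=\frac12|\ln(a/a')|$. The hypothesis gives $\frac12|\ln(h(a)/h(a'))|\le pu$. By concavity of $\tanh$ on $[0,\infty)$,
$$\frac{|h(a)-h(a')|}{h(a)+h(a')}\le\tanh(pu)\le p\tanh u=p\,\frac{|a-a'|}{a+a'}.\qquad\square$$

**Lemma 5.** *The parameters of Section 3 satisfy $512\,dpn^3\le\delta2^p$ and $(1+\tau/2)^p\ge72d/\delta^3$.*

**Proof.** Put $Y=2dR/\delta\ge4$. Then $p\ge40\ln Y$, and so $p\ge56$. It follows that $Y^3\le2^{p/8}$ and $512p^4\le2^{7p/8}$. Since $n\le2pR$,
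$$512\,dpn^3/\delta\le512\,p^4Y^3\le2^p.$$
On $[0,1]$ we have $\ln(1+\tau/2)\ge0.4\tau$. Hence $(1+\tau/2)^p\ge Y^{16}\ge72d/\delta^3$. $\square$

## B Missing Proofs

Throughout, $g=g_+-g_-$, $w=g_++g_-$ and $\eta=1-\beta=1/(16n^2)$.

### B.1 Proof of Lemma 1

1) We have
$$-ag_-'(a)=p\,\frac{\kappa^2a}{1+\kappa^2a}\,g_-(a).\tag{4}$$
The fraction is at most $1$, so $p\int_a^\infty g_-(u)\frac{du}u\ge g_-(a)$. Hence $\phi\ge w$. For $a\ge\kappa^{-2}$ the fraction is at least $\frac12$, so $p\int_a^\infty g_-(u)\frac{du}u\le2g_-(a)\le2$. Thus $\phi\le3$ on $[\kappa^{-2},1]$.

2) Fix $s\in\mathbb R^d$, and let $S$ be the diagonal matrix with entries $s_i$. Along the line $\theta+ts$, the matrix $M$ stays invertible and
$$\dot M=-\tfrac12(SM+MS).$$
Since $a\phi'(a)=pg(a)$,
$$\dot\Phi=\operatorname{tr}\big(2M\phi'(M^2)\dot M\big)=-2p\operatorname{tr}\big(Sg(M^2)\big).\tag{5}$$
This is the gradient formula.

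Let $\lambda_j$ be the eigenvalues of $M$, and put $a_j=\lambda_j^2$. Let $S_{jl}$ be the entries of $S$ in an orthonormal eigenbasis of $M$. In this basis, $\dot M_{jl}=-\frac12(\lambda_j+\lambda_l)S_{jl}$. For $h(\lambda)=g(\lambda^2)$ we have $h[\lambda_j,\lambda_l]=(\lambda_j+\lambda_l)\,g[a_j,a_l]$. Differentiating (5) with (3) gives
$$\ddot\Phi=p\sum_{j,l}S_{jl}^2\,(\lambda_j+\lambda_l)^2\,g[a_j,a_l].\tag{6}$$
The function $g$ is increasing, so every term is nonnegative, whatever the signs of the eigenvalues. Thus $\Phi$ is convex.

3) Lemma 4 applies to $g_+$ and, by (4), to $g_-$. Therefore
$$(\lambda_j+\lambda_l)^2g[a_j,a_l]\le2(a_j+a_l)\,g[a_j,a_l]\le2p\,\big(w(a_j)+w(a_l)\big).$$
Also $\sum_lS_{jl}^2\le\|S\|^2=\|s\|_\infty^2$ for each $j$. By (6) and part 1,
$$\ddot\Phi\le4p^2\|s\|_\infty^2\,\Phi.$$
Since $|g|\le w$, (5) gives $|\dot\Phi|\le2p\|s\|_\infty\Phi\le\Phi/2$. Hence $\Phi(\theta+ts)\le2\Phi(\theta)$ for $t\in[0,1]$. Taylor's formula completes the proof. $\square$

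### B.2 Proof of Lemma 2

The bracket in the definition of $r$ is a polynomial of degree $k$ that vanishes at $a=-\kappa^{-2}$. So $r$ is a polynomial of degree $k-1$.

For $a\in[0,4]$ we have $|\mathsf T_k(1-a/2)|\le1$. The bound $\mathsf T_k(u)\ge\frac12(u+\sqrt{u^2-1})^k$ for $u\ge1$ gives
$$\mathsf T_k\Big(1+\frac1{2\kappa^2}\Big)\ge\frac12\Big(1+\frac1\kappa\Big)^k\ge\frac12\,2^{k/\kappa}\ge32pn.$$
Thus $q(a)^2/g_-(a)=(1-\nu)^p$ with $|\nu|\le1/(32pn)$. This differs from $1$ by at most $2p|\nu|\le1/(16n)$. $\square$

### B.3 Proof of Lemma 3

Let $\theta$, $v$ and $\theta_\star$ be the logarithms of the diagonals of $D_t$, $V_t$ and $D_\star$. All three lie in the box $[\ln e,\ln\Gamma]^d$, whose side is $R$. Put $G=\nabla\Phi(\theta)$ and $\hat G=-2p(P-Q)$.

**Estimation error.** The conditional means of $P_i$ and $Q_i$ are $g_+(M_t^2)_{ii}$ and $q^2(M_t^2)_{ii}$. Each variable is distributed as its mean times $\chi_b^2/b$. Its expected absolute deviation is therefore at most $\sqrt{2/b}\le1/(17n)$ times its mean.

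Since $\|M_t\|\le2$, Lemma 2 gives
$$\big|q^2(M_t^2)_{ii}-g_-(M_t^2)_{ii}\big|\le\frac{g_-(M_t^2)_{ii}}{16n}.$$
Summing over $i$ and using Lemma 1,
$$\mathbb E_t\|\hat G-G\|_1\le2p\Big(\frac1{17n}\cdot\frac{17}{16}+\frac1{16n}\Big)\operatorname{tr}w(M_t^2)\le\frac p{4n}\Phi_t\le\frac{\Phi_t}{4R}.$$

**Descent.** The point $v$ minimizes $\langle\hat G,\cdot\rangle$ over the box. Hence
$$\langle G,v-\theta_\star\rangle\le\langle G-\hat G,v-\theta_\star\rangle\le R\,\|G-\hat G\|_1.$$
Convexity and Assumption 2 give $\langle G,\theta_\star-\theta\rangle\le3d-\Phi_t$. Adding the two bounds,
$$\mathbb E_t\langle G,v-\theta\rangle\le3d-\tfrac34\Phi_t.$$
The step is $s=\eta(v-\theta)$, and $p\|s\|_\infty\le\eta n\le\frac14$. Part 3 of Lemma 1 yields
$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\eta\big(3d-\tfrac34\Phi_t\big)+4\eta^2n^2\Phi_t=\big(1-\tfrac\eta2\big)\Phi_t+3d\eta.\qquad\square$$

### B.4 Proof of Theorem 1

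**Cost.** Applying $r(M^2)$ is the Chebyshev iteration for the matrix $I+\kappa^2M^2$, a three-term recurrence. One probe takes $p+p(k-1)=pk$ products. There are $Tb+1$ probes, which gives the stated bound.

**A bad scaling is rarely returned.** Condition on $D_T$, and suppose that $M_T$ has a singular value outside the stated interval.

If $\|M_T\|>1+\tau$, let $u$ be a unit eigenvector for an eigenvalue of largest modulus. Then $Z\ge(1+\tau)^{2p}\langle\xi,u\rangle^2$.

Otherwise $\|M_T\|\le2$, and $M_T^2$ has a unit eigenvector $u$ with eigenvalue $a<((1+\tau)\kappa)^{-2}$. In this case
$$\frac2{1+\kappa^2a}>\frac{2(1+\tau)^2}{(1+\tau)^2+1}\ge1+\frac\tau2,$$
and Lemma 2 gives $Z\ge\frac12(1+\tau/2)^p\langle\xi,u\rangle^2$.

In both cases Lemma 5 gives $Z\ge36d\,\delta^{-3}\langle\xi,u\rangle^2$. The test then passes only if $|\langle\xi,u\rangle|\le\delta$, which has probability at most $\delta$.

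**Failure is rare under Assumption 2.** Put $C=(D_\star/\Gamma)^{1/2}$. Then $M_0=C\,D_\star^{-1/2}HD_\star^{-1/2}\,C$ and $\sqrt{e/\Gamma}\,I\preceq C\preceq I$. So the eigenvalues of $M_0^2$ lie in $[\kappa^{-2}\exp(-2R),1]$. Split the integral in $\phi$ at $\kappa^{-2}$ and use $g_-\le2^p$. This gives
$$\Phi_0\le d\,(3+2pR\,2^p)\le3dn2^p.$$

Let $E_t$ be the event that $\|M_0\|,\dots,\|M_t\|\le2$. The event $E_0$ always holds. Put $X_0=\Phi_0$ and $X_t=\Phi_t\mathbf 1_{E_{t-1}}$ for $t\ge1$. Since $\Phi_t\mathbf 1_{E_t}\le X_t$, Lemma 3 gives $\mathbb EX_{t+1}\le(1-\eta/2)\mathbb EX_t+3d\eta$. Therefore
$$\mathbb EX_t\le(1-\eta/2)^t\,3dn2^p+6d\le4dn2^p.\tag{7}$$
On $E_{t-1}\setminus E_t$ we have $X_t\ge\|M_t\|^{2p}>4^p$. By Markov's inequality and Lemma 5,
$$\Pr(E_T^c)\le T\cdot4dn2^{-p}=256\,dpn^32^{-p}\le\delta/2.$$

Next, $\eta T/2=2p$, and $n\le2^p$ by Lemma 5. So the first inequality in (7) gives $\mathbb EX_T\le9d$. On $E_T$, the conditional mean of $Z$ is at most $2\operatorname{tr}w(M_T^2)\le2\Phi_T$. Hence $\mathbb E[Z\mathbf 1_{E_T}]\le18d$, and
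$$\Pr\big(E_T\cap\{Z>36d/\delta\}\big)\le\delta/2.$$
The total probability of failure is at most $\delta$. $\square$

### B.5 Proof of Theorem 2

Projecting $\xi$ on a top singular vector of $H$ shows that $\Pr(\ell_0<\delta\|H\|/4)\le\delta/4$. Since $\mathbb E\ell_0\le\sqrt d\,\|H\|$, we also have $\Pr(\ell_0>4d\|H\|/\delta)\le\delta/4$. Assume that neither event occurs.

Let $D_\star$ attain $\kappa_\star$, and put $\ell_\star=\|D_\star^{-1/2}HD_\star^{-1/2}\|$. Then $\|H\|/\Gamma\le\ell_\star\le\|H\|/e$, so some $\ell'\in\mathcal L$ lies in $[\ell_\star,\rho\ell_\star]$.

Let $j_\star$ be the first index with $\rho^{j_\star}\ge\rho\kappa_\star$. Then $\rho^{j_\star}\le\rho^2\kappa_\star$, and $H/\ell'$ satisfies Assumption 2 with target $\rho^{j_\star}$. If this run is reached, it fails with probability at most $\delta_{j_\star}\le\delta/16$.

By Theorem 1, the probability that any run returns a scaling violating its interval is at most $\sum_j|\mathcal L|\delta_j\le\delta/4$. All the exceptional events together have probability less than $\delta$.

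Outside these events, the algorithm stops with $\kappa\le\rho^2\kappa_\star\le2\kappa_\star$. The singular values of $D^{-1/2}HD^{-1/2}$ lie in $[\ell/(\rho\kappa),\rho\ell]$. Their ratio is at most $\rho^4\kappa_\star\le(1+\tau)\kappa_\star$.

It remains to count products. We have $|\mathcal L|=O(\Lambda/\tau)$ and $\sum_{j\le j_\star}\rho^j=O(\kappa_\star/\tau)$. Every run with $j\le j_\star$ has $p=O(\Lambda/\tau)$, $R\le\Lambda$ and $\log(pR)=O(\Lambda)$. By Theorem 1, the total is
$$O\big(\Lambda\tau^{-1}\cdot\kappa_\star\tau^{-1}\cdot\Lambda^6\tau^{-6}\cdot\Lambda^4\cdot\Lambda\big)=O\big(\kappa_\star\tau^{-8}\Lambda^{12}\big).\qquad\square$$

### B.6 Proofs of Corollaries 1–3

**Corollary 1.** Work on the event of Theorem 2. Put $M=D^{-1/2}HD^{-1/2}$ and $u=D^{1/2}(z-z^*)$.

In the convex–concave case, let $\Sigma$ be diagonal with entries $+1$ on $x$ and $-1$ on $y$, and put $A=\gamma\Sigma M$. Then $\langle Au,u\rangle\ge0$ for all $u$, and the singular values of $A$ lie in $[1/(4\kappa),1]$. Step (2) reads $u'=u-Au$, $u^+=u-Au'$. Expanding the square,
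$$\|u^+\|^2=\|u\|^2-2\langle Au',u'\rangle+\|A^2u\|^2-\|Au\|^2\le\|u\|^2.$$
After $N=\lceil16\kappa\rceil$ steps, the average $\bar u$ of the points $u'$ satisfies $A\bar u=(u_0-u_N)/N$. Hence $\|\bar u\|\le8\kappa\|u_0\|/N\le\|u_0\|/2$.

In the general case, $Mu=D^{-1/2}\nabla f(z)$ is computable, and the spectrum of $M^2$ lies in $[\ell^2/(4\kappa^2),4\ell^2]$. The Chebyshev iteration for $M^2u=0$ therefore halves $\|u\|$ in $O(\kappa)$ products.

In both cases, $\lceil\log_2(\sqrt{\Gamma/e}/\varepsilon)\rceil$ halvings give the required Euclidean accuracy. $\square$

**Corollary 2.** Apply Theorem 2 and Corollary 1 to $H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ with $e=\chi^{-2}$ and $\Gamma=1$. If $D^{-1/2}$ has diagonal blocks $D_1$ and $D_2$, then $D^{-1/2}HD^{-1/2}$ has the singular values of $D_1BD_2$, each twice. Since $B$ is invertible, $d\le2\,\mathrm{nnz}(B)$. So each product and its accompanying work cost $O(\mathrm{nnz}(B))$. $\square$

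**Corollary 3.** At the current point $z$, put $G=\nabla f(z)$ and $H=\nabla^2f(z)$. Since $\operatorname{cond}(H)\le\bar\kappa\Gamma/e$, Corollary 1 finds $h$ with $\|Hh+G\|\le\frac14\sqrt{e/\Gamma}\,\|G\|$ in $\tilde O(\bar\kappa)$ products. Then $|Hh+G|\le\frac14|G|$ and $|Hh|\le\frac54|G|$.

Move to $z+\alpha h$, where $\alpha=1/(1+2\Delta)$. Integrating the Hessian along the step gives
$$|\nabla f(z+\alpha h)|\le|G+\alpha Hh|+\tfrac12\omega\alpha^2|Hh|^2\le\Big(1-\tfrac34\alpha+\tfrac{25}{32}\,\omega|G|\,\alpha^2\Big)|G|.$$
If $\omega|G|\le\Delta$, the factor is at most $1-\alpha/4$. By induction this holds at every step. So $\lceil4(1+2\Delta)\ln(\sqrt{\Gamma/e}/\varepsilon)\rceil$ steps suffice. We divide $\delta$ equally among them. $\square$

### B.7 Proof of Proposition 1

In both parts $f(x,y)=x^\top By$.

1) Let $m\ge16$ be a power of two, $W$ a Hadamard matrix of order $m$, and $J$ the all-ones matrix of order $m$. Put $a=\frac12m^{-3/4}$ and
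$$B=\begin{pmatrix}I&aJ\\aW&I\end{pmatrix},\qquad d=4m.$$
Every row and column has one entry $1$, $m$ entries $\pm a$, and zeros elsewhere.

Take the preconditioner with blocks $(\sqrt m\,I,\,I)$ on $x$ and $(I,\,\sqrt m\,I)$ on $y$. Up to a scalar, it turns $B$ into
$$\begin{pmatrix}I&J/(2m)\\W/(2\sqrt m)&I\end{pmatrix}.$$
The off-diagonal part has norm $\frac12$, so $\kappa_\star\le3$.

On the other hand, $\|B\|\ge am$. Let $u$ be the all-ones vector normalized to length one, and let $v=(-amu,u)$. Then $\|v\|\ge am$ and $\|Bv\|=\|u-a^2mWu\|\le\frac54$. Hence
$$\operatorname{cond}(H)=\operatorname{cond}(B)\ge\tfrac45(am)^2=\sqrt d/10.$$

2) Put $s=1/\sqrt2$, and let $B=CUC$ with
$$U=\begin{pmatrix}1/2&1/2&s\\1/2&1/2&-s\\s&-s&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\\0&1&0\\0&0&\lambda\end{pmatrix}.$$
The matrix $U$ is orthogonal, so $\kappa_\star=1$.

The regularized Hessian is $H_\lambda=\begin{pmatrix}\lambda I&B\\B&-\lambda I\end{pmatrix}$. The diagonal blocks of its inverse are $\pm\lambda(\lambda^2I+B^2)^{-1}$. The unit vector $v=(s,-s,0)$ satisfies $B^2v=\lambda^2v$. Therefore
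$$|(H_\lambda^{-1})_{11}|=|(H_\lambda^{-1})_{44}|\ge\frac1{4\lambda},\qquad (H_\lambda)_{14}=\frac12.$$
For $M=D^{-1/2}H_\lambda D^{-1/2}$, the quantity $M_{14}^2\,|(M^{-1})_{11}(M^{-1})_{44}|$ does not depend on the positive diagonal matrix $D$. It is at most $\operatorname{cond}(M)^2$. Thus $\operatorname{cond}(M)\ge1/(8\lambda)$. $\square$
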